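# A SHORT PROOF OF KACHUROVSKII'S RENORMING THEOREM FOR MONOTONE GRADIENT OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kachurovskii showed that a real Banach space has an equivalent uniformly convex norm if it carries a strongly monotone gradient operator satisfying certain continuity and growth conditions. We prove this with a norm given by a direct formula. One inequality yields both the triangle inequality and the uniform convexity, and no level set or continuity estimate for the potential is needed.

Of the three theorems in Kachurovskii's note [1], the last, on uniformly convex renorming, requires the longest argument. We take it as the main theorem and prove it in Section 1, under weaker hypotheses and with an explicit modulus. Section 2 covers the stronger assertion for nondifferentiable functionals stated at the end of [1]. Section 3 is a supplement on the solvability theorem of [1], where we only shorten the known method. The least-squares theorem already has a proof of a few lines and is not treated.

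The shortest earlier renorming proof known to us is that of Borwein, Guirao, Hájek and Vanderwerff [2, Theorem 2.4]; see [3, Theorem 3.19] for a quantitative version and [4] for extensions. Like [1], it symmetrizes the functional, shows that a sublevel set is a bounded convex body, and takes its Minkowski functional. A continuity estimate (uniform continuity in [1], the Lipschitz property of convex functions in [2]) then converts information about the new norm into information about the functional. We keep only the symmetrization. Our norm is dominated by the functional by its very definition, so the convexity inequality passes to it directly. The one further step is an application of the triangle inequality.

The ingredients are classical. Formula (4) is the Amemiya norm of the theory of modular spaces [5], truncated to a ball; uniform convexity of modular norms on lattices was studied by Ando [6]. Inequality (2) is the usual weighted form of uniform convexity [7], and the estimate in (7) is that of Massera and Schäffer [8]. We have not found the present use of (4) in the literature. Everything needed from these sources is proved below.

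**1.** Let $E$ be a real Banach space with zero element $\theta$, and write $(x,z)$ for the value of $z\in E^*$ at $x\in E$. Consider an operator $F:E\to E^*$ and a real function $\gamma$ such that

$$(x-y,\;F(x)-F(y))\ \ge\ \gamma(\|x-y\|)\,\|x-y\|,\qquad x,y\in E. \tag{1}$$

**Theorem 1.** *Let $F$ satisfy (1), and assume that:*

*a) $F$ is the Gâteaux gradient of a functional $f:E\to\mathbb R$;*

*b) $f$ is continuous at $\theta$;*

*c) $t\mapsto(h,F(x+th))$ is continuous for all $x,h\in E$;*

*d) $\nu(R)=\int_0^1\gamma(\tau R)\,d\tau$ is finite, nondecreasing and positive for $R>0$.*

*Then $E$ has an equivalent uniformly convex norm.*

This contains Theorem 3 of [1]. There $f$ is uniformly continuous on bounded sets, and $\nu$ is continuous and increases strictly from $0$ to $+\infty$.

**Proof.** Put $\psi(R)=R\nu(R)$ for $R>0$, and $\psi(0)=0$. For $u,v\in E$ and $s,t>0$ let $w=(su+tv)/(s+t)$. The points $u_\tau=w+\tau(u-w)$ and $v_\tau=w+\tau(v-w)$ differ by $\tau(u-v)$, and

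$$s(u-w)=-t(v-w)=\frac{st}{s+t}(u-v).$$

Integrating the derivative of $sf(u_\tau)+tf(v_\tau)$ and applying (1), we get

$$sf(u)+tf(v)-(s+t)f(w)=\frac{st}{s+t}\int_0^1\big(u-v,\,F(u_\tau)-F(v_\tau)\big)\,d\tau\ \ge\ \frac{st}{s+t}\,\psi(\|u-v\|). \tag{2}$$

Let $g(u)=1+f(u)+f(-u)-2f(\theta)$. This functional is even, and (2) with $s=t$, $v=-u$ shows that $g\ge1$. By b) there is $r>0$ such that

$$1\le g(u)\le 2\qquad\text{on } D_r=\{u:\|u\|\le r\}. \tag{3}$$

Define

$$p(x)=\inf\{\,s\,g(u):\ x=su,\ s>0,\ u\in D_r\,\}. \tag{4}$$

The admissible values of $s$ are the positive numbers $s\ge\|x\|/r$. Hence (3) and the evenness of $g$ give

$$\|x\|/r\le p(x)\le 2\|x\|/r,\qquad p(\lambda x)=|\lambda|\,p(x)\quad(\lambda\in\mathbb R). \tag{5}$$

If $x=su$ and $y=tv$ are representations as in (4), then $x+y=(s+t)w$ is another. Adding (2) for the pairs $u,v$ and $-u,-v$, we obtain

$$p(x+y)\ \le\ (s+t)\,g(w)\ \le\ s\,g(u)+t\,g(v)-\frac{2st}{s+t}\,\psi(\|u-v\|). \tag{6}$$

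Dropping the last term and taking infima gives the triangle inequality. So $p$ is an equivalent norm.

Keeping the last term gives uniform convexity. Let $p(x)=p(y)=1$ and $p(x-y)\ge\varepsilon>0$. Given $0<\eta\le1$, choose representations with $sg(u)$ and $tg(v)$ in $[1,1+\eta]$. By (3), $s,t\in[\tfrac12,2]$, so $2st/(s+t)\ge\tfrac12$. Since $x-y=s(u-v)+(s-t)v$ and $tp(v)=sp(u)$,

$$\varepsilon\ \le\ s\,p(u-v)+s\,|p(v)-p(u)|\ \le\ 2s\,p(u-v)\ \le\ 8\|u-v\|/r. \tag{7}$$

Thus (6) gives $p(x+y)\le 2+2\eta-\tfrac12\psi(r\varepsilon/8)$. Letting $\eta\to0$, we find

$$p\Big(\frac{x+y}{2}\Big)\ \le\ 1-\frac14\,\psi\Big(\frac{r\varepsilon}{8}\Big). \tag{8}$$

Since $\psi(r\varepsilon/8)>0$, the norm $p$ is uniformly convex. ∎

In [1] uniform convexity is stated for sequences with $p(x_n)\le1$, $p(y_n)\le1$ and $p(\tfrac12(x_n+y_n))\to1$. For such sequences $p(x_n)\to1$ and $p(y_n)\to1$, so (8), applied after normalization, gives $p(x_n-y_n)\to0$.

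**2.** Once (2) and (3) are known, the proof uses neither the operator, nor continuity, nor the values of $f$ outside $D_r$. It therefore also gives the following statement (cf. [2, Theorem 2.4]).

**Theorem 2.** *Let $f$ be a bounded convex functional on a ball $D_r$ of a real normed space $E$. Suppose that*

$$\tfrac12f(u)+\tfrac12f(v)-f\big(\tfrac12(u+v)\big)\ \ge\ c(\|u-v\|),\qquad u,v\in D_r, \tag{9}$$

*where $c$ is nondecreasing, $c(0)=0$, and $c(R)>0$ for $R>0$. Then $E$ has an equivalent uniformly convex norm.*

**Proof.** We pass from (9) to (2) in the standard way (see [4, Proposition 2.3]). By symmetry assume $s\le t$. Then $(s+t)w=2s\cdot\tfrac12(u+v)+(t-s)v$, so convexity and (9) give

$$(s+t)f(w)\ \le\ 2s\,f\big(\tfrac12(u+v)\big)+(t-s)f(v)\ \le\ sf(u)+tf(v)-2s\,c(\|u-v\|).$$

As $s\ge st/(s+t)$, the inequality between the outer terms of (2) holds on $D_r$ with $\psi=2c$. Multiplying $f$ and $c$ by a small positive constant secures (3). The argument from (4) to (8) now applies unchanged. ∎

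In the closing assertion of [1], inequality (9) holds on all of $E$, with $c$ strictly increasing and $c(0)=0$, and $f$ is uniformly continuous on bounded sets. Such an $f$ is continuous and midpoint convex, hence convex, and it is bounded on some $D_r$. So Theorem 2 contains that assertion.

**3.** We finish with the solvability theorem. The method is the contraction argument of [1], which goes back to Zarantonello [9], and we claim no new idea here.

Let $X$ be a Banach space. Let $Z$ be a real Banach space ordered by a cone, in which $\theta\le z\le z'$ implies $\|z\|\le\|z'\|$. Suppose a bilinear product $X\times X\to Z$ is given, with $x^2\ge\theta$ and $\|x^2\|=\|x\|^2$.

**Theorem 3.** *Let $F:X\to X$. Suppose that for every $r>0$ and all $x,y\in D_r$, the differences $h=x-y$ and $d=F(x)-F(y)$ satisfy*

$$\|d\|\le m(r)\|h\|,\qquad dh+hd\ge 2k(r)h^2, \tag{10}$$

*where $k(r)>0$ and $rk(r)\to+\infty$ as $r\to+\infty$. Then $F$ is a homeomorphism of $X$ onto itself.*

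Theorem 2 of [1] assumes $d^2\le m^2(r)h^2$, $dh\ge k(r)h^2$ and $hd\ge k(r)h^2$, and these imply (10).

**Proof.** Fix $r$ and write $k=k(r)$, $m=m(r)$. Enlarge $m$ so that $m\ge2k$, and put $\lambda=k/m^2$; then $2\lambda k\le\tfrac12$. By (10),

$$\theta\le(h-\lambda d)^2\le(1-2\lambda k)h^2+\lambda^2d^2.$$

Taking norms gives $\|h-\lambda d\|^2\le(1-\lambda k)\|h\|^2$, whence

$$\|h-\lambda d\|\le(1-\lambda k/2)\|h\|. \tag{11}$$

If $\|b-F(\theta)\|\le rk/2$, then by (11) the map $x\mapsto x-\lambda(F(x)-b)$ is a contraction of $D_r$ into itself. Banach's fixed point theorem gives a solution of $F(x)=b$ in $D_r$. Since $rk(r)\to+\infty$, every bounded set is contained in some $F(D_r)$.

Inequality (11) also gives $\|d\|\ge k\|h\|/2$ on $D_r$. Hence $F$ is injective and $F^{-1}$ is Lipschitz on bounded sets. The continuity of $F$ follows from (10). ∎

## CITED LITERATURE

1. R. I. Kachurovskii, *Three theorems on nonlinear equations with monotone operators*, Dokl. Akad. Nauk SSSR, **183**, No. 1, 33 (1968).
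2. J. Borwein, A. J. Guirao, P. Hájek, J. Vanderwerff, *Uniformly convex functions on Banach spaces*, Proc. Amer. Math. Soc., **137**, No. 3, 1081 (2009).
3. M. Bačák, U. Kohlenbach, *On proximal mappings with Young functions in uniformly convex Banach spaces*, arXiv:1709.04700.
4. G. Grelier, M. Raja, *On uniformly convex functions*, arXiv:2102.03086.
5. H. Nakano, *Modulared Semi-Ordered Linear Spaces*, Tokyo, 1950.
6. T. Ando, *Convexity and evenness in modulared semi-ordered linear spaces*, J. Fac. Sci. Hokkaido Univ. Ser. I, **14**, 59 (1959).
7. C. Zălinescu, *On uniformly convex functions*, J. Math. Anal. Appl., **95**, 344 (1983).
8. J. L. Massera, J. J. Schäffer, *Linear differential equations and functional analysis, I*, Ann. of Math., **67**, 517 (1958).
9. E. H. Zarantonello, *Solving functional equations by contractive averaging*, Math. Research Center Report 160, Madison, 1960.
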